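# Accelerating Random Walk MCMC on Smooth Log-Concave Targets Through the Acceptance Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal scaling theory suggests that the acceptance rule of a Gaussian random walk sampler affects its efficiency only through a constant. We show that a rule with memory can change the order. We construct a variant of Barker's rule that uses independent isotropic Gaussian proposals, evaluates the density only at the proposed point, and leaves every positive target density invariant. For every log-concave target on $\mathbb R^d$ with a $C^2$ potential, given upper bounds on its Hessian and on its condition number $\kappa$, the $L^2$ relaxation time is $O(d\kappa^{3/4}\log^3\kappa)$. In the worst case over these targets, every balanced function of the density ratio, including Metropolis–Hastings, needs order $d\kappa$ at every proposal scale, and every exact rule needs order $d\sqrt\kappa$. For an equicorrelated Gaussian target, the new rule lowers the relaxation time from order $d^2$ to $O(d^{7/4}\log^3 d)$.

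## 1 Introduction

Random walk Markov chain Monte Carlo (MCMC) algorithms are a standard choice when a target density can be evaluated but its gradient cannot. A Gaussian increment is added to the current point, and the result is accepted or rejected. The user chooses the variance of the increment and the acceptance rule.

Roberts et al. (1997) determined the best variance for the Metropolis–Hastings (MH) rule on product targets. Agrawal et al. (2023) did so for a large class of acceptance functions, including that of Barker (1965). Every member of the class has the same scaling, and they concluded that the acceptance function probably changes constants but not rates. Within that class MH is optimal (Peskun, 1973). Its worst-case relaxation time on smooth strongly log-concave targets has order $d\kappa$, where $\kappa$ is the condition number (Andrieu et al., 2024).

We ask whether this rate is forced by the proposals or by the way they are accepted. We keep the Gaussian proposals and the single density evaluation per iteration, but allow the rule a memory. The factor $d$ turns out to be unavoidable, while the factor $\kappa$ can be lowered to $\kappa^{3/4}\log^3\kappa$ for all smooth log-concave targets. The result is non-asymptotic and needs neither product structure nor third derivatives.

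The use of a momentum to suppress diffusive motion is classical (Gustafson, 1998; Chen et al., 1999; Diaconis et al., 2000). Neal (2020) gives the acceptance step a memory, and Nishimura et al. (2020) update momenta from density differences. The difficulty here is that one evaluation reveals one random projection of the gradient, and the resulting noise destroys the momentum. We weight the projections so that this noise telescopes. The weights follow the randomized Kaczmarz recursion (Strohmer and Vershynin, 2009), which Hanzely et al. (2018) use to track gradients in optimization. Ding and Li (2021) use variance reduction in unadjusted Langevin samplers. Our weights do not depend on the target, which makes exact invariance possible.

The best bounds we know for gradient-free samplers that are linear in $d$ have order $d\kappa$ (Andrieu et al., 2024; Ascolani et al., 2024). Sublinear dependence on $\kappa$ has recently been obtained with gradients (Altschuler et al., 2025; Chen et al., 2026; Bou-Rabee, 2026). A finite-difference gradient costs $d$ evaluations, and those bounds carry a further factor that grows with $d$. An accelerated Gibbs sampler based on conditional distribution functions appears in arXiv:2612.45195. To our knowledge, no earlier exact sampler using only density values has a guarantee that is linear in $d$ and sublinear in $\kappa$ over this class of targets.

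Section 2 describes the class of rules and our algorithm. Section 3 contains the main theorem and the lower bounds. Section 4 gives two examples, and the last section discusses limitations. Proofs are deferred to the appendices.

## 2 Class of acceptance rules

Let $\pi$ be a positive density on $\mathbb R^d$. From the point $x$, the sampler proposes $x+\xi$, where $\xi\sim N(0,\sigma^2I)$ is independent of the past. Write $z=\pi(x+\xi)/\pi(x)$.

**Definition 1.** An *acceptance rule* consists of a memory space, a probability law $\lambda$ on that space, and a Markov kernel. The kernel takes the current memory, $\xi$ and $z$, and returns a new memory and a decision to move to $x+\xi$ or stay at $x$. The rule is *exact* if $\pi\otimes\lambda$ is invariant for every positive density $\pi$.

Let $\mathcal A$ be the memoryless rules that accept with probability $g(z)$, where $g(z)=zg(1/z)$. This includes the class of Agrawal et al. (2023). MH has $g(z)=1\wedge z$, and Barker's rule has $g(z)=z/(1+z)$.

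Our rule has a parameter $l\in(0,1/\mathrm e]$. Put $\Lambda=\log(1/l)$ and $n=\lceil d\Lambda\rceil$. The memory consists of a momentum $p\in\mathbb R^d$ and a pair $m=(D,j)$, where $D$ is a matrix and $j$ is a counter. Its law is $\gamma\otimes\nu$, with $\gamma=N(0,I)$. Under $\nu$, the counter is uniform on $\{0,\dots,n-1\}$ and
$$D=(I-e_1e_1^T)\cdots(I-e_je_j^T),$$
where the $e_i$ are independent uniform unit vectors. In particular $\|D\|_{\rm op}\le1$.

Given $m$ and $\xi$, set
$$e=\frac{\xi}{|\xi|},\qquad \varrho=\frac{|\xi|}{\sigma\sqrt d},\qquad u=\frac{De}{60\varrho\sqrt\Lambda},\qquad c=|u|,\qquad \hat u=\frac uc,$$
with $\hat u=e$ if $c=0$. Let $\chi(s)$ be $s$ clipped to $[-\frac12,\frac12]$, and let $\gamma_c$ be the $N(0,c^2)$ density. For $|\beta|\le1$, let $\tau_\beta$ be the increasing map that carries the density $(1-\beta\chi)\gamma_c$ to $(1+\beta\chi)\gamma_c$. Computing it requires the solution of one monotone scalar equation.

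**Algorithm 1 (guided Barker move).**

1. If $\varrho\notin[\frac12,2]$, reject and stop. Otherwise put $s=u\cdot p$, and with probability $(1-\chi(s))/2$ reject and stop.
2. Evaluate $z$ and put $\beta=(z-1)/(z+1)$. Change the component of $p$ along $u$ so that $u\cdot p$ becomes $s'=\tau_\beta(s)$. If $c=0$, leave $p$ unchanged and put $s'=0$.
3. Accept with probability
$$\frac{z(1+\chi(s'))}{z(1+\chi(s'))+1-\chi(s')}.$$
4. Whatever the outcome of Step 3, replace $m$ by $m'=(D(I-ee^T),j+1)$ if $j+1<n$, and by $m'=(I,0)$ otherwise.

**Algorithm 2 (one iteration).** Draw $\xi$ and independently choose one row of this table.

| Probability | Action |
|---|---|
| $1/10$ | Apply Algorithm 1. |
| $1/10$ | Apply Barker's rule, leaving the memory unchanged. |
| $l^3/10$ | Reject, and redraw the component $\hat u\cdot p$ from $N(0,1)$. |
| $l^3/(10d)$ | Reject, and redraw $p$ from $\gamma$. |
| $l/(10d)$ | Reject, and redraw $m$ from $\nu$. |
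| remainder | Reject. |

An iteration uses at most one new density evaluation and, on average, $O(d^2)$ arithmetic operations.

**Proposition 1.** *Algorithm 2 is exact for every $\sigma>0$ and $l\in(0,1/\mathrm e]$.*

The design can be explained informally as follows. Write $\pi\propto \mathrm e^{-U}$. A move that passes Step 1 changes $p$ by about $-u\xi^T\nabla U$, and changes $x$ by about $\xi u^Tp$ on average. The matrix $u\xi^T$ is a fixed multiple of $Dee^T$, which is exactly what Step 4 subtracts from $D$. Over one cycle of the counter these matrices therefore add up to almost a multiple of the identity. The cycle imitates one step of Hamiltonian dynamics, with the leading noise cancelled.

## 3 Main theorem

**Assumption 1.** The target is $\pi\propto \mathrm e^{-U}$, where $U\in C^2(\mathbb R^d)$ and $0\preceq\nabla^2U\preceq LI$. For some $\kappa\ge100$,
$$\operatorname{Var}_\pi(F)\le\frac\kappa L\,\mathbb E_\pi|\nabla F|^2\qquad\text{for all }F\in H^1(\pi).$$

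If $\nabla^2U\succeq L_0I$ with $L_0>0$, one may take $\kappa=\max(100,L/L_0)$.

**Theorem 1.** *Let Assumption 1 hold, and let $P$ be the kernel of Algorithm 2 with*
$$l=\kappa^{-1/4},\qquad \sigma^2=\frac{l^2}{Ld}.$$
*There is an absolute constant $C$ such that, with $t_*=C\,d\,\kappa^{3/4}\log^3\kappa$,*
$$\|P^Nf\|\le\sqrt3\,\mathrm e^{-N/t_*}\|f\|$$
*for all $d\ge1$, all $N\ge0$ and all mean-zero $f\in L^2(\pi\otimes\gamma\otimes\nu)$.*

**Remark 1.** The rule is given only $d$, $L$ and $\kappa$. It does not see the position $x$ and is not told which directions are slow.

**Remark 2.** The proposal variance has the usual order $1/d$, but is smaller than the classical choice by a factor of order $\sqrt\kappa$. The gain comes from persistence between accepted steps.

**Corollary 1.** *Consider the setting of Theorem 1.*

*(i) Let $X_0\sim\pi_{\rm init}$, and draw the memory independently from $\gamma\otimes\nu$. The law of $X_N$ is within $\epsilon$ of $\pi$ in total variation whenever*
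$$N\ge t_*\log\big(\|d\pi_{\rm init}/d\pi\|_{L^2(\pi)}/\epsilon\big).$$

*(ii) In stationarity, for all $F\in L^2(\pi)$ and $N\ge 1$,*
$$N\operatorname{Var}\Big(\frac1N\sum_{k=1}^NF(X_k)\Big)\le(1+2\sqrt3\,t_*)\operatorname{Var}_\pi(F).$$

### 3.1 Lower bounds for other acceptance rules

Both targets in the next theorem have $L=1$ and condition number $\kappa$.

**Theorem 2.** *Let $\sigma>0$ and $\kappa\ge1$ be arbitrary, and let the chain be stationary.*

*(i) Let $d\ge3$ and $\pi=N(0,\operatorname{diag}(\kappa,1,\dots,1))$. For every rule in $\mathcal A$, the asymptotic variance of the first coordinate is at least $(d-1)\kappa/2-1$ times its variance under $\pi$.*

*(ii) Let $d=2k\ge6$ and $\pi=N(0,\operatorname{diag}(\kappa I_k,I_k))$. For every exact acceptance rule,*
$$\frac1k\sum_{i=1}^k\operatorname{Corr}(X_{0,i},X_{N,i})\ge1-\frac{2N}{\sqrt{\kappa k(k-2)}}.$$

Part (i) is a standard test-function bound (compare Andrieu et al., 2024). Part (ii) shows that no rule decorrelates in $o(d\sqrt\kappa)$ iterations. Its proof also covers rules that see $x$ and know $\pi$ completely. The dependence on $d$ in Theorem 1 is therefore optimal.

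## 4 Examples

Agrawal et al. (2023) simulate a Gaussian target with unit variances and common correlation $\rho$. Fix $\rho\in(0,1)$. After a rotation and a change of scale, this is the target of Theorem 2(i), with $\kappa=1+d\rho/(1-\rho)$. For every rule in $\mathcal A$ and every proposal variance, the mean of the coordinates has integrated autocorrelation time at least of order $d^2$. For Algorithm 2, Corollary 1 gives $O(d^{7/4}\log^3d)$ for every square-integrable function. Here the acceptance rule changes the exponent of the dimension.

For logistic regression with design matrix $\mathbf X$ and prior $N(0,\sigma_0^2I)$, Assumption 1 holds with $L=\sigma_0^{-2}+\|\mathbf X\|_{\rm op}^2/4$ and $\kappa=\max(100,\sigma_0^2L)$. Theorem 1 thus applies to every data set. It also applies after any fixed linear preconditioning, with the condition number of the transformed target.

## 5 Conclusions

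The rate $d\kappa$ is not forced by Gaussian random walk proposals. Over the targets of Assumption 1, the best worst-case relaxation time of an exact acceptance rule lies between orders $d\sqrt\kappa$ and $d\kappa^{3/4}\log^3\kappa$. We do not know the optimal exponent of $\kappa$.

Our guarantee is in $L^2$. It controls estimation in stationarity and mixing from a warm start. From an exponentially cold start, Corollary 1 costs a further factor of order $d$. The constants in the algorithm were chosen for the proof, and we make no claim about performance at moderate $\kappa$. Finally, Step 2 uses the numerical value of the density ratio, so the result does not cover targets accessible only through a Bernoulli factory.

## Appendix A. Proof of Proposition 1

Only Algorithm 1 needs an argument. Fix $m$ and the pair $\pm\xi$, with $\varrho\in[\frac12,2]$. Reversing $\xi$ reverses $u$ and does not change $m'$. Both signs are equally likely, so Step 1 is passed with probability $1/2$ for every $(x,p)$. Given that it is passed, the increment is $\pm\xi$ with probability $(1\pm\chi(s))/2$.

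Let $K$ be the resulting conditional kernel on $(x,p)$. The update $m\mapsto m'$ preserves $\nu$, so it suffices to show that $K$ preserves $\mu=\pi\otimes\gamma$. If $c=0$, then $K$ is a Barker kernel. Suppose $c>0$. The component $p_\perp$ of $p$ orthogonal to $u$ plays no role.

Consider an *edge* $\{x_0,x_1\}$, where $x_1=x_0+\xi$. Put $\pi_i=\pi(x_i)$ and $\beta=(\pi_1-\pi_0)/(\pi_1+\pi_0)$. Under $\mu$, the densities in $s$ that select this edge from $x_0$ and from $x_1$ are
$$\tfrac12\pi_0(1+\chi)\gamma_c\qquad\text{and}\qquad\tfrac12\pi_1(1-\chi)\gamma_c. \tag{1}$$
Their sum is $\frac12(\pi_0+\pi_1)(1-\beta\chi)\gamma_c$. Since $-\tau_{-\beta}(-s)=\tau_\beta(s)$, Step 2 applies the same map from both ends. It turns the sum into $\frac12(\pi_0+\pi_1)(1+\beta\chi)\gamma_c$.

From either end, Step 3 chooses between $x_0$ and $x_1$ with odds $\pi_0(1-\chi(s')):\pi_1(1+\chi(s'))$. The densities delivered to $x_0$ and $x_1$ are therefore
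$$\tfrac12\pi_0(1-\chi)\gamma_c\qquad\text{and}\qquad\tfrac12\pi_1(1+\chi)\gamma_c. \tag{2}$$
Each $x$ is the first endpoint of one edge and the second endpoint of another. It receives $\pi(x)\gamma_c$ in total. ∎

## Appendix B. Proof of Theorem 1

We use a modified $L^2$ norm, following Dolbeault et al. (2015). The use of Bochner's inequality to obtain accelerated rates comes from work on kinetic Langevin dynamics (Cao et al., 2023; Eberle and Lörler, 2024; Fan et al., 2026). The new work is in Lemma 3 and Proposition 2.

### B.1 Preliminaries

Rescale so that $L=1$. Then $\sigma^2=l^2/d$ and $\sqrt\kappa=l^{-2}$. All constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute. The norm $\|\cdot\|$ is an $L^2$ norm, with the Hilbert–Schmidt norm used for tensors.

Put $H=\nabla^2U$. Let $\delta Y=\nabla U\cdot Y-\operatorname{div}Y$ be the adjoint of $\nabla$, and let $\mathcal L=\delta\nabla$. Then $\mathcal L\ge1/\kappa$ on mean-zero functions. Differentiation and integration by parts give
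$$\partial_k\delta Y=(HY)_k+\delta(\partial_kY),\qquad \|\delta Y\|^2=\mathbb E_\pi\big[Y^THY+\operatorname{tr}(\nabla Y\,\nabla Y)\big]. \tag{3}$$
Since $0\preceq H\preceq I$, it follows that
$$\|\delta Y\|\le\|Y\|+\|\nabla Y\|,\qquad\|HY\|\le\|\delta Y\|+\|\nabla Y\|,\qquad\|\nabla^2F\|\le\|\mathcal LF\|. \tag{4}$$
These extend by density from $C_c^\infty$, which is a core for $\mathcal L$ (Wielens, 1985). By log-concavity,
$$\pi(\bar x)\ge\pi(x_0)\wedge\pi(x_1)\qquad\text{for }\bar x\text{ on the segment }[x_0,x_1]. \tag{5}$$

Let $P_B$ be the Barker kernel, and let $\mathcal E_B(f)=\langle f,(I-P_B)f\rangle$.

**Lemma 1.** *For $f\in H^1(\pi)$, $\mathcal E_B(f)\le\sigma^2\|\nabla f\|^2$. Conversely, every $f\in L^2(\pi)$ has a decomposition $f=f_1+f_2$, linear in $f$, with*
$$\sigma^2\|\nabla f_1\|^2+\|f_2\|^2\lesssim\mathcal E_B(f).$$

*Proof.* For the first claim, integrate $\xi\cdot\nabla f$ along the segment and use (5).

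For the second, put $(a,b)=(1,\sigma\nabla U(x))/\sqrt{1+\sigma^2|\nabla U(x)|^2}$. This unit vector is $\sigma$-Lipschitz in $x$. Let $\vartheta(t)=(\max(0,t\wedge1))^2$, let $\phi_\sigma$ be the density of $\xi$, and define
$$k(x,x')=\phi_\sigma(\xi)\,\mathrm e^{-|\xi|^2/2}\,\vartheta(a-b\cdot\xi/\sigma),\qquad\xi=x'-x.$$
This weight has three properties.

First, $k>0$ implies $\xi\cdot\nabla U(x)<1$, and hence $z\ge\mathrm e^{-1-|\xi|^2/2}$. Thus $k\lesssim\phi_\sigma\, z/(1+z)$.

Second, $Z(x)=\int k\,dx'=(1+\sigma^2)^{-d/2}\,\mathbb E\vartheta(W)$, where $W\sim N(a,(1-a^2)/(1+\sigma^2))$. Since $\sigma^2d\le1$ and $0<a\le1$, we have $Z\gtrsim1$.

Third, let $\dot k$ be the derivative in $x$ along any unit vector, with $x'$ fixed. The inequality $\vartheta'^2\le4\vartheta$ gives $\int\dot k^2/k\,dx'\lesssim\sigma^{-2}$.

Set $f_1(x)=Z^{-1}\int k\,f(x')\,dx'$. Its directional derivative is $Z^{-1}\int\dot k\,(f(x')-f_1(x))\,dx'$. By Cauchy–Schwarz, and because a mean minimizes squared error,
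$$\sigma^2|\nabla f_1(x)|^2+|f(x)-f_1(x)|^2\lesssim\int k\,(f(x')-f(x))^2dx'.$$
Integrate against $\pi$ and use the first property. ∎

### B.2 One guided move

Fix $m$ and $\xi$ with $\varrho\in[\frac12,2]$, and let $K$ be as in Appendix A. Then $|\xi|\le2l$ and $c\le1/(30\sqrt\Lambda)$. In this subsection inner products are in $L^2(\mu)$.

Put $y=\hat u\cdot p$, so that $s=cy$. Primes on $x,y,s$ denote values after the move. Write $f^\circ$ for $f$ with $y$ integrated out, and $f^\perp=f-f^\circ$. Define
$$\partial=\xi\cdot\nabla_x,\qquad q=\partial U,\qquad\partial^*=q-\partial,\qquad\zeta=1\wedge(|q|+l),$$
$$|f|_\partial=\inf_{f=f_1+f_2}\big(\|\partial f_1\|+\|f_2\|\big),\qquad [f]=|f|_\partial+l^{3/2}\|f^\perp\|.$$
Note that $0\le\partial q\le4l^2$, and that $|f^\circ|_\partial$ and $|f^\perp|_\partial$ are at most $2|f|_\partial$. Write $\tau_\beta(s)=s+c^2t(s,\beta)$, with $t=2\beta$ if $c=0$.

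**Lemma 2.** *(a) We have $|t|\le4|\beta|$. In $L^2(\gamma_c)$, $\|t-2\beta\|\lesssim|\beta|^3+l^3$ and $\|\chi(s)-s\|\lesssim l^3$.*

*(b) For $a\in H^1(\pi)$ and $k\in\{1,2,3\}$, $\ \|(|q|+l)\zeta^{k-1}a\|\lesssim l^k\|a\|+\|\partial a\|$.*

*Proof.* (a) Follow a fixed quantile $s_r$ of $(1+r\chi)\gamma_c$ as $r$ goes from $-\beta$ to $\beta$. This gives
$$t=\int_{-\beta}^\beta\frac{J(s_r)}{1+r\chi(s_r)}\,dr,\qquad J(s)=\frac{\int_s^\infty\chi\gamma_c}{c^2\gamma_c(s)}\in[0,1].$$
Hence $|t|\le4|\beta|$ and $|s_r-s|\le4c^2|\beta|$. If $|s|\le1/8$, then $|s_r|\le1/4$ and
$$1-J(s_r)\le\gamma_c(1/2)/\gamma_c(1/4)\le l^3.$$
The integrand is then $1-rs+O(\beta^2+l^3)$, so $t=2\beta+O(|\beta|^3+l^3)$. The event $|s|>1/8$ has probability at most $2\mathrm e^{-1/(128c^2)}\le2l^7$. The bound on $\chi(s)-s$ is a Gaussian tail estimate.

(b) Let $\eta(q)=q(1\wedge|q|)^{2k-2}$. Integration by parts gives
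$$\mathbb E_\pi[a^2q\eta(q)]=\mathbb E_\pi[a^2\eta'(q)\,\partial q]+2\,\mathbb E_\pi[a\,\eta(q)\,\partial a].$$
Here $4l^2\eta'\le\frac12q\eta+O(l^{2k})$ and $\eta^2\le q\eta$. Young's inequality yields $\mathbb E_\pi[a^2q\eta]\lesssim l^{2k}\|a\|^2+\|\partial a\|^2$. Finally, $(|q|+l)^2\zeta^{2k-2}\lesssim q\eta+l^{2k}$. ∎

**Lemma 3.** *Let $f\in L^2(\mu)$.*

*(a) If $w$ does not depend on $y$ and $w,\partial w\in L^2(\mu)$, then*
$$|\langle f,(K-I)w-s\,\partial w\rangle|\lesssim l^{-3/2}[f]\,\|\zeta\,\partial w\|.$$

*(b) If $a\in H^1(\pi)$, then*
$$\big|\big\langle f,(K-I)(ya)+c\,\partial^*a+\tfrac12cs\,(\partial q)\,a\big\rangle\big|\lesssim l^{-3/2}[f]\,\big(l^3\|a\|+\|\partial a\|\big).$$

*Proof.* Let $\beta_\pm$ be the value of $\beta$ for the increment $\pm\xi$, so that $|\beta_\pm|\lesssim\zeta$. The probability that $x'=x\pm\xi$ is
$$P_\pm(x,y)=\frac{1\pm\chi(s)}2\cdot\frac{(1+\beta_\pm)(1\pm\chi(s'))}{2(1\pm\beta_\pm\chi(s'))}.$$
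Therefore
$$\pi(x)P_\pm\lesssim\pi(x)\wedge\pi(x\pm\xi),\qquad P_\pm=\tfrac14(1\pm\chi(s))^2+O(\zeta),\qquad|y'-y|\le1. \tag{6}$$
By (5), for $|r|\le1$ and any $G\in L^2(\mu)$,
$$\iint\big(\pi(x)\wedge\pi(x+r\xi)\big)\big(G(x+r\xi,p)-G(x,p)\big)^2dx\,\gamma(dp)\lesssim|G|_\partial^2. \tag{7}$$
In each part we treat $f^\circ$ and $f^\perp$ separately.

*Part (a), $f^\circ$.* We have $\langle f^\circ,s\,\partial w\rangle=0$. By (1) and (2), equal masses cross an edge in the two directions. Call this mass $A$; it is $O(\pi_0\wedge\pi_1)$. Suppressing the integral over $p_\perp$,
$$\langle f^\circ,(K-I)w\rangle=-\int A\,\big(f^\circ(x_1)-f^\circ(x_0)\big)\big(w(x_1)-w(x_0)\big)\,dx_0.$$
By (7), this is $O(|f|_\partial\|\partial w\|)$.

*Part (a), $f^\perp$.* Integrate $\partial w$ along the jump and change variables:
$$\langle f^\perp,(K-I)w\rangle=\sum_\pm\pm\int_0^1\mathbb E_\mu\big[f^\perp(x\mp r\xi,p)\,\Omega_{\pm,r}\,\partial w(x,p)\big]dr,$$
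where $\Omega_{\pm,r}=\pi(x\mp r\xi)P_\pm(x\mp r\xi,y)/\pi(x)$. By (5) and (6), $\pi(x)\Omega_{\pm,r}\lesssim\pi(x)\wedge\pi(x\mp r\xi)$. By (7), removing the shift in $f^\perp$ therefore costs $O(|f|_\partial\|\partial w\|)$.

Also $\Omega_{\pm,r}=\frac14(1\pm\chi)^2+O(\zeta)$. This follows from (6) when $|q|\le1$, and from boundedness otherwise. The signed sum of the leading terms is $\chi(s)$, which Lemma 2(a) lets us replace by $s$. The total error is
$$O\big(|f|_\partial\|\partial w\|+\|f^\perp\|\,\|\zeta\,\partial w\|\big).$$
Since $\zeta\ge l$, this proves (a).

*Part (b), expansion.* Write $y'a(x')-ya(x)=(y'-y)a(x)+y'(a(x')-a(x))$. The second term has norm $O(\|\partial a\|)$, by (6) and (7). For the increment $\pm\xi$ we have $y'-y=\pm c\,t(\pm s,\beta_\pm)$. Lemma 2 then gives
$$(K-I)(ya)=ca\big[(\beta_+-\beta_-)+\chi(s)(\beta_++\beta_-)\big]+O_{L^2}\big(l^3\|a\|+\|\partial a\|\big). \tag{8}$$

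*Part (b), $f^\perp$.* Terms that do not depend on $y$ contribute nothing. Since $\beta_\pm=\tanh\frac12(U(x)-U(x\pm\xi))$, the mean value theorem gives
$$\beta_++\beta_-=-\frac12\int_{-1}^1(1-|r|)\,\partial q(x+r\xi)\,dr+O(l^2\zeta^2).$$
It remains to remove the shift in $\partial q$. Put $G=f^\perp\chi(s)a$ and $\omega(x)=\pi(x)\wedge\pi(x+r\xi)$. Both $\omega(x)$ and $\omega(x-r\xi)$ equal $\pi(x)(1+O(\zeta(x)))$. Hence
$$\big|\mathbb E_\mu\big[G\,(\partial q(\cdot+r\xi)-\partial q)\big]\big|\lesssim l^2\|f^\perp\|\|\zeta a\|+l^2\iint\omega\,|G(x+r\xi,p)-G(x,p)|\,dx\,\gamma(dp).$$
By (7), the last integral is $O(|f|_\partial\|a\|+\|f^\perp\|\|\partial a\|)$. Replace $\chi(s)$ by $s$ and apply Lemma 2. The contribution of $f^\perp$ to the left side of (b) is
$$O\big(l^2|f|_\partial\|a\|+\|f^\perp\|(l^3\|a\|+\|\partial a\|)\big).$$

*Part (b), $f^\circ$.* The term containing $s\,\partial q$ contributes nothing. Take any decomposition $f=f_1+f_2$.

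We have $\beta_+-\beta_-=-q+O(l^2+|q|\zeta^2)$. By (8) and Lemma 2(b), the $y$-average of $(K-I)(ya)+c\,\partial^*a$ has norm $O(l^2\|a\|+\|\partial a\|)$. This controls the contribution of $f_2^\circ$.

For $f_1^\circ$, invariance of $\mu$ gives $\mathbb E[f_1^\circ(x')y'a(x')]=0$. Consequently
$$\langle f_1^\circ,(K-I)(ya)\rangle=-\int\big(f_1^\circ(x_1)-f_1^\circ(x_0)\big)\big(a(x_1)A_{01}-a(x_0)A_{10}\big)\,dx_0, \tag{9}$$
where $A_{ik}$ is the integral of $y'$ over the mass that moves from $x_i$ to $x_k$. By (6), $|A_{01}|+|A_{10}|\lesssim\pi_0\wedge\pi_1$.

The difference $A_{01}-A_{10}$ is the integral of $y'$ over the mass of the edge that ends at $x_1$, minus that over the mass that starts there. By (1), (2) and Lemma 2(a),
$$A_{01}-A_{10}=\tfrac12\pi_1\,\mathbb E_y\big[(1+\chi)y-(1-\chi)(y+ct)\big]=\pi_1\big(c(1-\beta)+O(|\beta|^3+l^3)\big).$$

In (9), write the difference of $f_1^\circ$ as $\int_0^1\partial f_1^\circ(\bar x)\,dr$, with $\bar x=x_0+r\xi$. Replace $a(x_0)$ and $a(x_1)$ by $a(\bar x)$. By (5) and (7), this costs $O(\|\partial f_1\|\|\partial a\|)$. What remains is $-\langle\partial f_1^\circ,\Theta a\rangle$, where
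$$\Theta(\bar x)=\frac1{\pi(\bar x)}\int_0^1(A_{01}-A_{10})\big|_{x_0=\bar x-r\xi}\,dr.$$
This function is bounded. When $|q(\bar x)|\le1$,
$$\frac{\pi_1(1-\beta)}{\pi(\bar x)}=1+\big(r-\tfrac12\big)q+O(\zeta^2).$$
Thus $\Theta=c+O(\zeta^2)$ everywhere, and (9) equals
$$-c\langle f_1^\circ,\partial^*a\rangle+O\big(\|\partial f_1\|(l^2\|a\|+\|\partial a\|)\big).$$
Taking the infimum over decompositions, $f^\circ$ contributes $O(|f|_\partial(l^2\|a\|+\|\partial a\|))$. This proves (b). ∎

### B.3 The test function

From now on $\mathbb E$ denotes expectation over $m\sim\nu$ and an independent $\xi$ conditioned on $\varrho\in[\frac12,2]$. The direction $e$ remains uniform. Norms inside $\mathbb E$ are in $L^2(\mu)$, and all others are in $L^2(\mu\otimes\nu)$.

Let $\rho_d=\Pr(\frac12\le\varrho\le2)$. It is positive and tends to $1$, so $\rho_d\asymp1$. Let $T$ be the guided kernel conditioned on passing Step 1. Let $\Pi_u,\Pi_p,\Pi_m$ be the three redrawing kernels, which are self-adjoint. Then
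$$10(P-I)=\frac{\rho_d}2(T-I)+(P_B-I)+l^3(\Pi_u-I)+\frac{l^3}d(\Pi_p-I)+\frac ld(\Pi_m-I). \tag{10}$$
Put $\mathcal E(f)=\langle f,(I-P)f\rangle$ and $\bar f=\Pi_p\Pi_mf$. Each term of (10) contributes nonnegatively to $\mathcal E$. Applying Lemma 1 for each $(p,m)$, we obtain
$$\mathbb E[f]^2\lesssim\mathcal E(f),\qquad\|f-\Pi_mf\|^2\lesssim\frac dl\,\mathcal E(f),\qquad\|f-\bar f\|^2\lesssim\frac d{l^3}\,\mathcal E(f). \tag{11}$$
The first quantity is the mean square of the seminorm $[f]$.

**Proposition 2.** *There are a number $v_0\asymp l/(d\Lambda^{3/2})$ and a linear map $F\mapsto\varphi_F$, defined on mean-zero $F\in L^2(\pi)$, such that $\bar\varphi_F=0$, $\|\varphi_F\|\lesssim\|\mathcal L^{-1/2}F\|$, and*
$$\big|\langle f,(P-I)\varphi_F\rangle+v_0\langle f,F\rangle\big|\lesssim\sqrt{\frac{\mathcal E(f)}{dl}}\;\|F\| \tag{12}$$
*for all $f\in L^2(\mu\otimes\nu)$. Moreover, for $\psi\in H^1(\pi)$,*
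$$|\langle f,(P-I)\psi\rangle|\lesssim\sqrt{\frac{\mathcal E(f)}{dl}}\;\|\nabla\psi\|. \tag{13}$$

*Proof.* If $R$ does not depend on $y$, then
$$|\langle f,sR\rangle_\mu|\le l^{-3/2}[f]\,\|R\|. \tag{14}$$
With Lemma 3(a), this gives $|\langle f,(K-I)\psi\rangle_\mu|\lesssim l^{-3/2}[f]\|\partial\psi\|$. Since $\mathbb E\|\partial\psi\|^2\le4l^2\|\nabla\psi\|^2/d$, the guided part of (13) follows from (11). The Barker part follows from Lemma 1 and Cauchy–Schwarz. The redrawing kernels fix $\psi$.

We turn to (12). Call a term *negligible* if it is bounded by a constant times the right side of (12).

**Step 1: a vector field.** Let $Y=\nabla\mathcal L^{-1}F$. Then $\delta Y=F$, $\|Y\|=\|\mathcal L^{-1/2}F\|\le l^{-2}\|F\|$, and $\|\nabla Y\|\le\|F\|$. Let $V=(I+\mathcal L)^{-1}Y$, componentwise. The spectral theorem and (4) give
$$\|V\|+\|\nabla V\|\lesssim\|Y\|,\qquad\|V-Y\|+\|\delta(V-Y)\|+\|\nabla V\|+\|\nabla^2V\|+\|HV\|\lesssim\|F\|. \tag{15}$$

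**Step 2: a correction for the memory.** Put
$$h=\frac l{60\sqrt\Lambda},\qquad M=u\xi^T=hDee^T,\qquad\theta=1-\frac1d,\qquad v=\frac{h(1-\theta^n)}n.$$
Since $\theta^n\le l$, we have $v\asymp l/(d\Lambda^{3/2})$. Define
$$B(D,j)=h(1-\theta^{n-j})D^T-(n-j)vI-bI.$$
The scalar $b$ is chosen so that $\nu(B)=0$, which is possible by rotational invariance. Then $\|B\|_{\rm op}\lesssim h$.

The formula takes the value $-bI$ both at $(I,0)$ and at $j=n$. So the reset in Step 4 needs no separate treatment. Writing $B'=B(m')$, direct calculation gives
$$\mathbb E_\xi[M^T+B']-B=vI,\qquad B'=B_0-(1-\theta^{n-j-1})M^T, \tag{16}$$
where $B_0$ depends only on $m$ and $\|B_0\|_{\rm op}\lesssim h$. Set
$$\varphi_F=p\cdot V+w_m,\qquad w_m=-\delta(B(m)V).$$
Then $\bar\varphi_F=0$, and $\|\varphi_F\|\lesssim\|Y\|$ by (4) and (15).

**Step 3: expansion of the guided move.** Let $a=\hat u\cdot V$, so that $p\cdot V=ya+p_\perp\cdot V$. Then
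$$(T-I)\varphi_F=\mathbb E_\xi\big[(K-I)(ya)+(K-I)(p_\perp\cdot V)+(K-I)w_{m'}+w_{m'}-w_m\big].$$
By (3), $\partial w_{m'}=-\Gamma-R$, where $\Gamma=\xi^THB'V$ and $R=\delta(B'\partial V)$. We claim that
$$\mathbb E\big[l^6\|a\|^2+\|\partial V\|^2+\|R\|^2+\|\zeta\Gamma\|^2\big]\lesssim\frac{l^2}d\|F\|^2. \tag{17}$$

Under $\mathbb E$, the vector $\hat u$ is uniform. Thus $\mathbb E\|a\|^2=\|V\|^2/d$, which handles the first term. The next two follow from isotropy of $\xi$, (4) and (15).

For the last term, (16) gives $|\Gamma|\lesssim l|e\cdot HB_0V|+lh|e\cdot D^TV|$. Also $\zeta\lesssim l(1+|e\cdot\nabla U|)$. For fixed vectors $b_1,b_2$, we have $\mathbb E[(e\cdot b_1)^2(e\cdot b_2)^2]\le3|b_1|^2|b_2|^2/d^2$. Hence
$$\mathbb E\|\zeta\Gamma\|^2\lesssim\frac{l^6}d\,\mathbb E_\pi\Big[|V|^2\Big(1+\frac{|\nabla U|^2}d\Big)\Big]\lesssim\frac{l^6}d\big(\|V\|^2+\|\nabla V\|^2\big).$$
The second inequality is Lemma 2(b) with $k=1$, summed over coordinate directions. This proves (17).

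Apply Lemma 3(b) to $ya$, and Lemma 3(a) to $p_\perp\cdot V$ and $w_{m'}$. Apply (14) to $sR$ and to $s\,p_\perp\cdot\partial V$. By (11) and (17), these two terms and all the errors are negligible.

Since $c\,\partial^*a=\delta(M^TV)$, the remaining terms are
$$\mathbb E_\xi\big[-\delta((M^T+B'-B)V)-s\Gamma-\tfrac12s\,(\xi^TH\xi)\,u\cdot V\big]=-v\,\delta V-p\cdot QV, \tag{18}$$
where
$$Q=\mathbb E_\xi\big[MH(B'+\tfrac12M^T)\big].$$

**Step 4: cancellation.** By (16) and $\mathbb E[ee^T]=I/d$, we have $\|Q\|_{\rm op}\lesssim h^2/d$. This bound alone is too weak. We now show that the average $\nu(Q)$ is almost a multiple of $H$.

Fix $x$. Let $D_0=I$, $D_j=D_{j-1}(I-e_je_j^T)$ and $M_j=h(D_{j-1}-D_j)$, for $1\le j\le n$. Then $\mathbb ED_j=\mathbb E[D_jD_j^T]=\theta^jI$. After the $j$th step, $B'$ equals $\mathbb E[\sum_{i>j}M_i^T\mid e_1,\dots,e_j]$ plus a deterministic scalar matrix of size $O(h)$. It follows that $n\,\nu(Q)=\Psi+O(h^2)H$, with a scalar coefficient of $H$, where
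$$\Psi=\mathbb E\Big[\sum_{j<i}M_jHM_i^T+\frac12\sum_jM_jHM_j^T\Big].$$
By rotational invariance, $\Psi$ commutes with every orthogonal matrix that commutes with $H$. It is therefore diagonal in an eigenbasis of $H$, and so symmetric. Since $\sum_jM_j=h(I-D_n)$,
$$2\Psi=\Psi+\Psi^T=h^2\,\mathbb E[(I-D_n)H(I-D_n)^T]=h^2\big((1-2\theta^n)H+\mathbb E[D_nHD_n^T]\big).$$
The last expectation lies between $0$ and $\theta^nI\preceq lI$. Thus
$$\|\nu(Q)V\|\lesssim\frac{h^2}n\big(\|HV\|+l\|V\|\big)\lesssim\frac ld\|F\|,\qquad\|QV\|\lesssim\frac1d\|F\|.$$
Splitting $f$ into $f-\Pi_mf$ and $\Pi_mf$ gives
$$|\langle f,p\cdot QV\rangle|\le\|f-\Pi_mf\|\,\|QV\|+\|f-\bar f\|\,\|\nu(Q)V\|.$$
By (11), this is negligible.

**Step 5: the remaining terms.** With $f=f_1+f_2$ as in Lemma 1,
$$v|\langle f,\delta V-F\rangle|\le v\big(\|\nabla_xf_1\|\|V-Y\|+\|f_2\|\|\delta(V-Y)\|\big)\lesssim\frac v\sigma\sqrt{\mathcal E(f)}\,\|F\|.$$
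This is negligible because $v/\sigma\lesssim d^{-1/2}$. By (18), $\langle f,(T-I)\varphi_F\rangle+v\langle f,F\rangle$ is therefore negligible.

The other four kernels in (10) are reversible. By Cauchy–Schwarz, it suffices to bound their weighted Dirichlet forms at $\varphi_F$. These are at most
$$\sigma^2\|\nabla_x\varphi_F\|^2,\qquad\frac{l^3}d\|V\|^2,\qquad\frac{l^3}d\|V\|^2,\qquad\frac ld\|w_m\|^2.$$
By (3), (4) and (15), $\|\nabla_x\varphi_F\|+\|w_m\|\lesssim\|F\|/l$. Each form is thus $O(\|F\|^2/(dl))$. This proves (12), with $v_0=\rho_dv/20$. ∎

### B.4 Completion of the proof

For mean-zero $f$, define
$$\mathcal H(f)=\|f\|^2+\varepsilon\langle f,\varphi_{\bar f}\rangle,\qquad\varepsilon=c_1l^2\Lambda^{-3/2},$$
where $c_1$ is a small absolute constant. Since $\|\varphi_F\|\lesssim l^{-2}\|F\|$, we may assume $\frac12\|f\|^2\le\mathcal H(f)\le\frac32\|f\|^2$.

Let $P^*$ be the adjoint of $P$. Put $\Delta=(P^*-I)f$ and $\mathcal E=\mathcal E(f)$. The chain holds its full state with probability at least $1/2$, so $2P^*-I$ is a contraction. Hence
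$$\|\Delta\|^2\le\mathcal E,\qquad\|P^*f\|^2\le\|f\|^2-\mathcal E.$$

When $f$ is replaced by $P^*f$, the inner product in $\mathcal H$ changes by
$$\langle\Delta,\varphi_{\bar f}\rangle+\langle f,\varphi_{\bar\Delta}\rangle+\langle\Delta,\varphi_{\bar\Delta}\rangle.$$
By (12) and Young's inequality, the first term is at most
$$-\frac{v_0}2\|\bar f\|^2+O\Big(\frac{\mathcal E}{v_0dl}\Big)=-\frac{v_0}2\|\bar f\|^2+O(\Lambda^{3/2}l^{-2}\mathcal E).$$

For the second term, let $\psi$ be the mean-zero function of $x$ that represents the functional $F\mapsto\langle f,\varphi_F\rangle$. Since $\bar\varphi_F=0$,
$$|\langle\psi,F\rangle|\lesssim\|f-\bar f\|\,\|\mathcal L^{-1/2}F\|.$$
Thus $\psi\in H^1(\pi)$ and $\|\nabla\psi\|\lesssim\|f-\bar f\|$. By (13) and (11),
$$\langle f,\varphi_{\bar\Delta}\rangle=\langle\psi,\Delta\rangle=\langle f,(P-I)\psi\rangle=O(l^{-2}\mathcal E).$$

The third term is $O(l^{-2}\|\Delta\|^2)=O(l^{-2}\mathcal E)$.

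For small enough $c_1$, these bounds and (11) give, with an absolute constant $c_2>0$,
$$\mathcal H(P^*f)-\mathcal H(f)\le-\frac12\mathcal E-\frac{\varepsilon v_0}2\|\bar f\|^2\le-c_2\frac{l^3}{d\Lambda^3}\,\mathcal H(f).$$
Iterate, and use $l=\kappa^{-1/4}$ and the equivalence of $\mathcal H$ with $\|\cdot\|^2$. This proves the stated bound for $(P^*)^N$, which has the same norm as $P^N$ on mean-zero functions. ∎

## Appendix C. Proof of Corollary 1

For (i), apply the bound on $(P^*)^N$ to $f=d\pi_{\rm init}/d\pi-1$. The total variation distance is at most $\frac12\|(P^*)^Nf\|$.

For (ii), the lag-$k$ autocovariance is at most $\sqrt3\,\mathrm e^{-k/t_*}\operatorname{Var}_\pi(F)$, and $\sum_{k\ge1}\mathrm e^{-k/t_*}\le t_*$. ∎

## Appendix D. Proof of Theorem 2

(i) Every rule in $\mathcal A$ has $g(z)\le1\wedge z\le\sqrt z$. For a Gaussian target with covariance $\Sigma$, the mean of $\sqrt z$ given $\xi$ is $\exp(-\xi^T\Sigma^{-1}\xi/8)$. The lag-one autocorrelation $r_1$ of the first coordinate therefore satisfies
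$$1-r_1=\frac{\mathbb E[\xi_1^2g(z)]}{2\kappa}\le\frac{\sigma^2(1+\sigma^2/4)^{-(d-1)/2}}{2\kappa}\le\frac4{(d-1)\kappa}.$$
The last step is Bernoulli's inequality. By reversibility and Jensen's inequality for the spectral measure, the ratio of the asymptotic variance to the variance is at least $(1+r_1)/(1-r_1)$.

(ii) Write $X_j=(S_j,W_j)$ and $\xi=(\xi^S,\xi^W)$ for the blocks with variances $\kappa$ and $1$. Let $A$ be the indicator of acceptance at step $j+1$, and let $J=\mathbb E[A|\xi^W|^2]$. Since $\mathbb E|W_{j+1}|^2=\mathbb E|W_j|^2$,
$$J=-2\,\mathbb E[A\,W_j\cdot\xi^W]\le2\sqrt J\,\Big(\mathbb E\frac{(W_j\cdot\xi^W)^2}{|\xi^W|^2}\Big)^{1/2}=2\sqrt J.$$
So $J\le4$. The increment is independent of $S_0$, and $\mathbb E[\sigma^2/|\xi^W|^2]=1/(k-2)$. Hence
$$\big|\mathbb E[S_0\cdot(S_{j+1}-S_j)]\big|\le\sqrt J\,\Big(\mathbb E\frac{(S_0\cdot\xi^S)^2}{|\xi^W|^2}\Big)^{1/2}\le2\sqrt{\frac{\kappa k}{k-2}}.$$
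Sum over $j<N$ and divide by $\mathbb E|S_0|^2=\kappa k$. ∎
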